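# An Arbitrary-order Backpropagation Algorithm with Optimal Complexity for Neural Stochastic Differential Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a neural stochastic differential equation is a stochastic optimal control problem. Under a convexity assumption, Sheng, Song, Peng and Dong (arXiv:2509.06292) proved the mean-square error bound $C(N/K+N^{-2})$ for sample-wise backpropagation with $N$ layers and $K$ training steps. We improve both terms while keeping the Euler form of the network and the cost $O(N)$ of a training step. For $K\ge N$, our algorithm has mean-square error at most $C(1/(NK)+N^{-2\nu})$. The order $\nu=1$ holds under general convex constraints. Every order $\nu$ holds when the coefficients are smooth and the constraint is inactive at the optimum. The total work for accuracy $\varepsilon$ falls from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$, which is optimal, and the required depth is $O(\varepsilon^{-1/\nu})$.

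**Keywords:** Neural stochastic differential equation; Stochastic gradient descent; Multilevel Monte Carlo; Convergence analysis.

## 1 Introduction

A neural stochastic differential equation (Neural SDE) is the continuous-depth limit of a residual network with Gaussian noise in every layer. Its parameters form a control, and the stochastic maximum principle expresses the gradient of the loss through the solution $(Y,Z)$ of a backward SDE. Methods that compute the conditional expectations in this equation reach first order [1], and second order is reported in [2]. They become expensive when the hidden state has many components.

Sample-wise backpropagation replaces the conditional expectations by simulated paths. Archibald, Bao, Cao and Sun [3] proved half-order convergence under strong convexity. Sheng, Song, Peng and Dong [4] reached first order with a more accurate backward scheme. Both bounds contain a term $N/K$, because the sampled $Z$ has variance of order $N$. Sun and Bao [5] removed the factor $N$ by using $N$ paths in every step, and Han and Xu [6] have a related batch estimate for fractional noise at fixed depth. The table compares [3–5] with our result. Its last two columns refer to root-mean-square accuracy $\varepsilon$.

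| | Mean-square error | Work per step | Depth | Total work |
|---|---|---|---|---|
| [3] | $N/K+N^{-1}$ | $N$ | $\varepsilon^{-2}$ | $\varepsilon^{-6}$ |
| [4] | $N/K+N^{-2}$ | $N$ | $\varepsilon^{-1}$ | $\varepsilon^{-4}$ |
| [5] | $1/K+N^{-2}$ | $N^2$ | $\varepsilon^{-1}$ | $\varepsilon^{-4}$ |
| Theorem 1, $K\ge N$ | $1/(NK)+N^{-2\nu}$ | $N$ | $\varepsilon^{-1/\nu}$ | $\varepsilon^{-2}$ |

Our algorithm uses several known tools. We sample $Z$ through its representation by derivatives of the flow [7], using random sign vectors [8] and Hessian-vector products [9]. We combine networks of different depths by multilevel Monte Carlo [10, 11], with the antithetic coupling of Giles and Szpruch [12]. We cancel the bias by extrapolation [13], with level weights as in Lemaire and Pagès [14]. Multilevel and extrapolated stochastic approximation are known for finite-dimensional parameters [15–17], and multilevel gradient methods are known for the control of random PDEs [18, 19].

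Here the unknown is a function of the variable being discretized, which causes two further difficulties. First, a sampled gradient is as rough in time as a Brownian path, while we need level differences of first order at every time. Lemma 5 provides them. Second, extrapolation requires a smooth control, and the random iterates need not be smooth. Lemma 8, the main step, shows that the extrapolated gradient remains strongly monotone at every admissible iterate, up to an error $O(N^{-2\nu})$.

Section 2 describes the problem and the algorithm. Section 3 proves the error estimate. Section 4 gives a class of examples and a matching lower bound.

## 2 An arbitrary-order backpropagation method for Neural SDE

### 2.1 Neural SDE and stochastic optimal control

The model and the cost are
$$
dX_t=b(X_t,u_t)\,dt+\sigma(u_t)\,dW_t,\qquad
J(u)=\mathbb E\Big[\int_0^T r(X_t,u_t)\,dt+\Phi(X_T,\Gamma)\Big].\tag{1}
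$$
Here $X_t\in\mathbb R^p$, and $W$ is a $q$-dimensional Brownian motion independent of the training pair $(X_0,\Gamma)$. We minimize $J$ over
$$
\mathcal K=\{u\in L^2([0,T];\mathbb R^m):u_t\in\mathcal C\ \text{a.e.}\},
$$
where $\mathcal C$ is nonempty, closed and convex.

### 2.2 Stochastic gradient descent

We use the following notation.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,T];\mathbb R^m)$, and $\|\cdot\|_{L^k}$ refers to $L^k(\Omega)$.
- $\mathcal P$ is the projection onto $\mathcal K$. It acts pointwise in time and is nonexpansive.
- For functions of $x$, $[f]_k=\sum_{j=1}^k\sup|D^jf|$ and $|f|_k=\sup|f|+[f]_k$, with operator norms on derivatives. Also $A:B=\operatorname{tr}(A^\top B)$.
- $\nu\ge1$ is a fixed integer. Constants $C$, and those in $O(\cdot)$, may depend on the problem, on $\nu$ and on the step-size parameters. They do not depend on depths, iteration numbers or the current control.

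**Assumption 1.**

(a) $b$ and $\sigma$ are bounded, and $\sigma_u$ is bounded and Lipschitz.

(b) The $x$-derivatives of orders $1$ to $4$ of $b,r,\Phi(\cdot,\gamma)$, and those of orders $0$ to $2$ of $b_u,r_u$, are continuous and bounded, uniformly in $\gamma$. The functions $b_u,r_u$ are Lipschitz.

(c) $X_0\in L^2$ and $\Phi(0,\Gamma)\in L^1$.

(d) $J$ has a minimizer $u^*\in\mathcal K$, and for some $\lambda>0$,
$$
\langle\nabla J(v)-\nabla J(u^*),v-u^*\rangle\ge\lambda\|v-u^*\|^2,\qquad v\in\mathcal K.\tag{2}
$$

**Assumption 2.** Every derivative of positive order of $b,\sigma,r,\Phi(\cdot,\gamma)$ exists and is bounded, uniformly in $\gamma$. For some $\rho>0$, the ball of radius $\rho$ around $u_t^*$ lies in $\mathcal C$ for a.e. $t$.

Assumption 1 is always in force. Assumption 2 is imposed only when $\nu\ge2$.

**Remark 1.** Condition (2) is among the hypotheses of [4, Theorem 1]. The smoothness in Assumption 1 is also used there. The bound on $\partial_x^2r_u$ is not listed in [4], but the proof of its Lemma 7 treats $r_u$ as a $C_b^4$ test function. We do not need ellipticity or monotonicity around a discrete minimizer, and we prove the regularity of $u^*$ instead of assuming it.

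Let $V_t^u(x)$ be the expected cost on $[t,T]$ from the state $x$, given the label $\Gamma$. We suppress the label, since all bounds are uniform in it. With $a=\sigma\sigma^\top$, put
$$
\mathcal L_zf=b(\cdot,z)\cdot Df+\tfrac12a(z):D^2f,\qquad
H_zf=\partial_z\big(\mathcal L_zf+r(\cdot,z)\big),
$$
$$
G^u(t,z)=\mathbb E\big[(H_zV_t^u)(X_t^u)\big],\qquad G^*=G^{u^*}.
$$
The adjoint processes are $Y_t=DV_t^u(X_t)$ and $Z_t=D^2V_t^u(X_t)\sigma(u_t)$. The standard gradient formula [3, 4] therefore reads
$$
\nabla J(u)(t)=\mathbb E\big[b_u^\top Y_t+\sigma_u:Z_t+r_u\big]=G^u(t,u_t).\tag{3}
$$

**Lemma 1.** For all $u,w\in L^2([0,T];\mathbb R^m)$, we have $|G^u(t,z)|\le C$ and
$$
|G^u(t,z)-G^w(s,y)|\le C\big(\|u-w\|+|t-s|+|z-y|\big).
$$
In particular, $\nabla J$ is bounded and Lipschitz, and (2) forces $\mathcal C$ to be bounded.

*Proof.* The noise does not depend on the state. The first four derivatives of the flow in its initial point thus solve linear ordinary differential equations and have deterministic bounds. Hence $[V_t^u]_4\le C$ and $|H_zV_t^u|_2\le C$. This gives boundedness. The estimate in $z$ follows because $b_u,a_u,r_u$ are Lipschitz.

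The Kolmogorov equation
$$
V_s^u-V_t^u=\int_s^t\big(\mathcal L_{u_\alpha}V_\alpha^u+r(\cdot,u_\alpha)\big)\,d\alpha
$$
gives $[V_s^u-V_t^u]_2\le C|t-s|$. Itô's formula gives $|\mathbb Ef(X_t)-\mathbb Ef(X_s)|\le C[f]_2|t-s|$. Together these prove the estimate in time.

By the Itô isometry and Gronwall's inequality, the flows for $u$ and $w$, and their first two derivatives, differ by at most $C\|u-w\|$ in $L^2(\Omega)$. So $[V_t^u-V_t^w]_2\le C\|u-w\|$, and the estimate in the control follows. ∎

**Lemma 2.** The control $u^*$ has a Lipschitz version, which satisfies
$$
G^*(t,u_t^*)\cdot(z-u_t^*)\ge0\qquad\text{for all }t\in[0,T],\ z\in\mathcal C.\tag{4}
$$
Under Assumption 2, $u^*\in C^\infty([0,T])$.

*Proof.* Let $t$ be a Lebesgue point of $u^*$. Let $v$ equal $z\in\mathcal C$ on $[t,t+\epsilon]$ and $u^*$ elsewhere. Insert $v$ in $\langle\nabla J(u^*),v-u^*\rangle\ge0$ and in (2), divide by $\epsilon$, and let $\epsilon\to0$. Since $G^v\to G^*$ uniformly, we obtain (4) at $t$, and
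$$
\big(G^*(t,z)-G^*(t,u_t^*)\big)\cdot(z-u_t^*)\ge\lambda|z-u_t^*|^2.\tag{5}
$$
For two Lebesgue points $s,t$ and $y=u_s^*-u_t^*$, these inequalities give
$$
\lambda|y|^2\le G^*(t,u_s^*)\cdot y\le\big(G^*(t,u_s^*)-G^*(s,u_s^*)\big)\cdot y\le C|t-s||y|.
$$
Thus $u^*$ has a Lipschitz version, and (4) and (5) extend to all $t$.

Under Assumption 2, (4) gives $G^*(t,u_t^*)=0$, and (5) shows that $\partial_zG^*(t,u_t^*)$ is invertible. Suppose $u^*\in C^k$. By the Kolmogorov equation, $V^{u^*}$ and all its $x$-derivatives are $C^{k+1}$ in time. Repeated use of
$$
\tfrac d{dt}\mathbb E\varphi(t,X_t)=\mathbb E(\partial_t+\mathcal L_{u_t^*})\varphi(t,X_t)
$$
gives $G^*\in C^{k+1}$. The implicit function theorem then gives $u^*\in C^{k+1}$, and induction finishes the proof. ∎

### 2.3 Temporal discretization for optimal control

For a depth $n$, write $\tau=T/n$ and $s_j=j\tau$. Let $\mathcal U_n$ be the space of step functions $v$ with values $v_j$ on $[s_j,s_{j+1})$, and set $v_n=v_{n-1}$.

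**One network.** Draw, independently, a training pair, increments $\omega_j\sim\mathcal N(0,\tau I)$, and a uniform vector $\xi_0=\zeta_0\in\{-1,1\}^p$. Evaluate coefficients at $(X_j,v_j)$ and put $B_j=b_x(X_j,v_j)$. The forward pass is
$$
X_{j+1}=X_j+\tau b+\sigma\omega_j,\qquad
\xi_{j+1}=(I+\tau B_j)\xi_j,\qquad
\zeta_{j+1}=\sum_{k=0}^{\nu}(-\tau B_j^\top)^k\zeta_j.\tag{6}
$$
The backward pass starts from $Y_n=\Phi_x(X_n,\Gamma)$ and $R_n=\Phi_{xx}(X_n,\Gamma)\xi_n$:
$$
\begin{aligned}
Y_j&=(I+\tau B_j)^\top Y_{j+1}+\tau r_x,\\
R_j&=(I+\tau B_j)^\top R_{j+1}+\tau\Big(\sum_{k=1}^pY_{j+1}^{(k)}b^{(k)}_{xx}+r_{xx}\Big)\xi_j.
\end{aligned}\tag{7}
$$
The sampled gradient is
$$
g_j=b_u^\top Y_j+\sigma_u:Z_j+r_u,\qquad Z_j=R_j\zeta_j^\top\sigma,\qquad 0\le j\le n.\tag{8}
$$
We write $g$ for the piecewise linear function with $g(s_j)=g_j$. Only Jacobian-vector and Hessian-vector products occur. The cost is a multiple, depending only on $\nu$, of one ordinary backpropagation.

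**Parameters on different levels.** Let $N=2^L\ge\nu$, $h=T/N$ and $t_i=ih$. The trainable parameter is $u\in\mathcal K_N=\mathcal K\cap\mathcal U_N$.

On $[t_i,t_{i+1})$, let $\mathcal Iu$ be the polynomial of degree less than $\nu$ that interpolates $(t_l,u_l)$ at the $\nu$ consecutive indices starting from $\min(i,N-\nu)$. Then $\mathcal Iu(t_i)=u_i$, and on this interval
$$
|\mathcal Iu-u_i|\le C\sum_l|u_{l+1}-u_l|,\tag{9}
$$
where the sum runs over consecutive indices in the stencil. Put
$$
\tilde u=u+\chi(\mathcal Iu-u),\qquad
\chi=\begin{cases}1,&\sum_{i=0}^{N-2}|u_{i+1}-u_i|^2\le1,\\0,&\text{otherwise.}\end{cases}
$$
The switch $\chi$ turns off interpolation for strongly oscillating parameters.

Level $\ell$, for $0\le\ell\le L+\nu-1$, has depth $n=2^\ell$ and parameter $v^\ell\in\mathcal U_n$. For $\ell\le L$, let $v_j^\ell$ be the average of $u$ over $[s_j,s_{j+1})$. For $\ell\ge L$, let $v_j^\ell=\tilde u(s_j)$. Both rules give $v^L=u$.

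**Level differences.** Let $\Delta_0$ be the function $g$ on level $0$. For $\ell\ge1$, run three networks with the same $(X_0,\Gamma,\xi_0)$:

- network $+$ on level $\ell$, with increments $(\omega_0,\omega_1,\omega_2,\omega_3,\dots)$;
- network $-$ on level $\ell$, with increments $(\omega_1,\omega_0,\omega_3,\omega_2,\dots)$;
- network $c$ on level $\ell-1$, with increments $\omega_i^c=\omega_{2i}+\omega_{2i+1}$.

Set $\Delta_\ell=\frac12(g^++g^-)-g^c$.

**The gradient estimator.** Let $\pi_0,\dots,\pi_{\nu-1}$ solve the Vandermonde system
$$
\sum_l\pi_l=1,\qquad\sum_l\pi_l2^{-lk}=0\quad(1\le k<\nu).\tag{10}
$$
Put $c_\ell=\sum_{l:\,L+l\ge\ell}\pi_l$ and $N_\ell=\lceil N2^{-3\ell/2}+(N2^{-\ell})^{1/2}\rceil$. Summing geometric series gives
$$
\sum_\ell2^\ell N_\ell\le CN,\qquad\sum_\ell\frac{4^{-\ell}}{N_\ell}\le\frac CN,\qquad\sum_\ell\frac1{N_\ell}\le C.\tag{11}
$$
With mutually independent copies $\Delta_\ell^{(k)}$, define $\mathcal G(u)\in\mathcal U_N$ by
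$$
\mathcal G(u)_i=\sum_{\ell=0}^{L+\nu-1}\frac{c_\ell}{N_\ell}\sum_{k=1}^{N_\ell}\Delta_\ell^{(k)}(t_i),\qquad0\le i<N.\tag{12}
$$

**Algorithm 1.**

1. Choose $u^0\in\mathcal K_N$ and step sizes $\eta_k=\theta/(k+M)$.
2. For $k=0,\dots,K-1$, compute (12) from fresh samples and set $u^{k+1}=\mathcal P(u^k-\eta_k\mathcal G(u^k))$.
3. Return $\hat u^K=\mathcal P\mathcal Iu^K$. For $\nu=1$ this is $u^K$.

**Remark 2.** By (11), a training step uses $O(N)$ layer evaluations and $O(N)$ training pairs. Forming the $v^\ell$ from fine to coarse, and summing (12) from coarse to fine, also takes $O(N)$ operations. No network is deeper than $2^{\nu-1}N$.

## 3 Convergence analysis

Let $u_n^*\in\mathcal U_n$ have the values $u^*_{s_j}$, and let $g_N^*\in\mathcal U_N$ have the values $G^*(t_i,u^*_{t_i})$. Lemmas 1 and 2 give
$$
\|u_n^*-u^*\|\le C\tau,\qquad\|g_N^*-\nabla J(u^*)\|\le Ch,\qquad u_N^*=\mathcal P(u_N^*-\eta g_N^*)\quad(\eta>0).\tag{13}
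$$
For $u\in\mathcal K_N$ we write $e=u-u_N^*$ and $\bar{\mathcal G}(u)=\mathbb E\,\mathcal G(u)$.

### 3.1 Mean and variance of the sample-wise gradient

**Lemma 3.** The variables $\xi_j,\zeta_j,Y_j,R_j,g_j$ are bounded by a deterministic constant. For $v,w\in\mathcal U_n$ and the same random inputs,
$$
\tau\sum_{j=0}^n\mathbb E|g_j(v)-g_j(w)|^2\le C\|v-w\|^2.
$$

*Proof.* The bounds follow from (6), (7) and the discrete Gronwall inequality. On the resulting range of values, each increment in (6) and (7), apart from the noise, is $\tau$ times a uniformly Lipschitz function. Also
$$
\Big\|\sum_{k<j}(\sigma(v_k)-\sigma(w_k))\omega_k\Big\|_{L^2}\le C\|v-w\|.
$$
Gronwall's inequality, applied forward and then backward, bounds the differences of $X_j,\xi_j,\zeta_j,Y_j,R_j$ by $C\|v-w\|$ in $L^2(\Omega)$. Hence $\|g_j(v)-g_j(w)\|_{L^2}\le C(\|v-w\|+|v_j-w_j|)$. Square and sum over $j$. ∎

To describe the mean, define
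$$
Q_zf(x)=\mathbb Ef\big(x+\tau b(x,z)+\sigma(z)W_\tau\big),\qquad S_zf=Q_zf+\tau r(\cdot,z),
$$
$$
G_n^v(s_j,z)=\mathbb E\big[(Q_{v_0}\cdots Q_{v_{j-1}}H_zS_{v_j}\cdots S_{v_{n-1}}\Phi)(X_0)\big].\tag{14}
$$
The chain rule gives
$$
[Q_zf]_k\le(1+C\tau)[f]_k,\qquad|Q_zf|_k\le(1+C\tau)|f|_k\tag{15}
$$
for $k\le4$, and for every fixed $k$ under Assumption 2.

**Proposition 1.** For $v\in\mathcal U_n$, $|\mathbb Eg_j-G_n^v(s_j,v_j)|\le C\tau^\nu$.

*Proof.* Regard $\tau\sum_{k=j}^{n-1}r(X_k,v_k)+\Phi(X_n,\Gamma)$ as a function of the state at layer $j$. This function depends only on $\Gamma,\omega_j,\dots,\omega_{n-1}$, and its mean given $\Gamma$ is $S_{v_j}\cdots S_{v_{n-1}}\Phi$. By the chain rule, its gradient at $X_j$ is $Y_j$, and its Hessian $P_j$ there is bounded and satisfies $R_j=P_j\xi_j$. With $P_j\sigma$ in place of $Z_j$, the mean of (8) would therefore equal $G_n^v(s_j,v_j)$.

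Let $E_j$ be the mean of $\xi_j\zeta_j^\top$ over $\xi_0$ alone. Put $A_j=I+\tau B_j$ and $\tilde A_j=\sum_{k=0}^\nu(-\tau B_j)^k$. Then $E_0=I$ and
$$
E_{j+1}-I=A_j(E_j-I)\tilde A_j-(-\tau B_j)^{\nu+1}.
$$
Thus $E_j=I+O(\tau^\nu)$, and the mean of $Z_j$ over $\xi_0$ is $P_j\sigma+O(\tau^\nu)$. ∎

**Lemma 4.** For $v\in\mathcal U_n$ and $z\in\mathbb R^m$, $|G_n^v(s_j,z)-G^v(s_j,z)|\le C\tau$.

*Proof.* Fix a parameter value $y$ and evaluate all coefficients at $y$. Put $f_s(x)=\mathbb Ef(x+\sigma W_s)$ and $\varphi_s(x)=f_s(x+sb(x))+sr(x)$. Then $\varphi_0=f$ and $\varphi_\tau=S_yf$.

Since $\partial_sf_s=\frac12a:D^2f_s$, the residual $\partial_s\varphi_s-\mathcal L_y\varphi_s-r$ equals $s$ times a linear combination of $Df_s(x+sb)$, $D^2f_s(x+sb)$ and $\mathcal L_yr$. The coefficients are polynomials in $s,a,b,b_x,b_{xx}$.

Let $\bar S_y,\bar Q_y$ be the counterparts of $S_y,Q_y$ for the exact dynamics over time $\tau$. Duhamel's formula, with and without $r$, gives
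$$
|S_yf-\bar S_yf|_2\le C\tau^2(1+[f]_4),\qquad|Q_yf-\bar Q_yf|_0\le C\tau^2[f]_2.
$$
Telescoping the first bound with (15) gives $|S_{v_j}\cdots S_{v_{n-1}}\Phi-V^v_{s_j}|_2\le C\tau$. We may thus replace $H_zS_{v_j}\cdots S_{v_{n-1}}\Phi$ in (14) by $H_zV^v_{s_j}$ at cost $O(\tau)$. Since $|H_zV^v_{s_j}|_2\le C$, telescoping the second bound completes the proof. ∎

The next lemma adapts the antithetic argument of [12] to the forward and backward variables at every layer.

**Lemma 5.** If the networks $+,-$ have parameter $u_n^*$ and the network $c$ has parameter $u_{n/2}^*$, then $\max_j\|\Delta_\ell(s_j)\|_{L^2}\le C\tau$.

*Proof.* For a quantity $U$ computed by all three networks, put
$$
\hat U_j=\tfrac12\big(U^c_{\lfloor j/2\rfloor}+U^c_{\lceil j/2\rceil}\big),\qquad\delta_jU=\tfrac12(U_j^++U_j^-)-\hat U_j.
$$
Thus $\Delta_\ell(s_j)=\delta_jg$. Write $\mathsf X=(X,\xi,\zeta)$, $\mathsf Y=(Y,R)$, $U=(\mathsf X,\mathsf Y)$ and $\Lambda_j=\sum_{k<j}\sigma(v_k)\omega_k$. By Lemma 3, $|\mathsf Y_{j+1}-\mathsf Y_j|\le C\tau$. The two fine networks therefore satisfy
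$$
\begin{aligned}
\mathsf X_j&=\mathsf X_0+\tau\sum_{k<j}F_1(\mathsf X_k,v_k)+(\Lambda_j,0,0)+O(\tau),\\
\mathsf Y_j&=F_0(\mathsf X_n)+\tau\sum_{j<k<n}F_2(U_k,v_k)+O(\tau),\qquad g_j=F_3(U_j,v_j),
\end{aligned}\tag{16}
$$
with deterministic bounds on the remainders. The coarse network satisfies the same relations with step $2\tau$ and depth $n/2$. On a convex set containing all values of $U$, the maps $F_i$ are bounded and Lipschitz, and their derivatives in $U$ are Lipschitz in $U$.

Since $u^*$ is Lipschitz, $\Lambda_j^\pm-\Lambda^c_{\lfloor j/2\rfloor}$ is a centered Gaussian vector with variance $O(\tau)$. Apply Gronwall's inequality to (16), forward and then backward. Together with the one-step bounds from (6) and (7), this gives
$$
\|U_j^\pm-U^c_{\lfloor j/2\rfloor}\|_{L^4}+\|U^c_{i+1}-U^c_i\|_{L^4}\le C\tau^{1/2}.
$$
In the four terms of $\delta_jF_i$, replace the parameters by $u^*_{s_j}$ at cost $O(\tau)$, and expand around $\hat U_j$. The quadratic remainders are $O(\tau)$ in $L^2(\Omega)$, so
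$$
\|\delta_jF_i\|_{L^2}\le C\|\delta_jU\|_{L^2}+C\tau.\tag{17}
$$
For $i=0,1$, only $\delta_j\mathsf X$ is needed on the right.

The exchange of increments gives
$$
\delta_{2i+1}\Lambda=\delta_{2i}\Lambda=\tfrac12\sum_{k<i}\big(\sigma(u^*_{s_{2k+1}})-\sigma(u^*_{s_{2k}})\big)\omega_k^c,
$$
so $\|\delta_j\Lambda\|_{L^2}\le C\tau$. In a sum $\tau\sum_k\hat F_k$ over consecutive indices, every coarse value has weight $2\tau$, except for boundedly many at the two ends. Hence (16) implies
$$
\delta_j\mathsf X=\tau\sum_{k<j}\delta_kF_1+(\delta_j\Lambda,0,0)+O(\tau),\qquad
\delta_j\mathsf Y=\delta_nF_0+\tau\sum_{j<k<n}\delta_kF_2+O(\tau).
$$
By (17) and Gronwall's inequality, $\|\delta_j\mathsf X\|_{L^2}\le C\tau$, and then $\|\delta_j\mathsf Y\|_{L^2}\le C\tau$. Finally, apply (17) to $F_3$. ∎

Since $g^+$ and $g^-$ have the same law, the mean of (12) telescopes. Also $v^{L+l}(t_i)=u_i$. Proposition 1 therefore gives
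$$
\bar{\mathcal G}(u)_i=\sum_{l=0}^{\nu-1}\pi_l\,G^{v^{L+l}}_{2^lN}(t_i,u_i)+O(h^\nu).\tag{18}
$$
By (9) and the definition of $\chi$, $\|v^{L+l}-u\|\le Ch^{1/2}$, and this difference vanishes for $l=0$. Lemmas 1 and 4 now give
$$
\|\bar{\mathcal G}(u)-\nabla J(u)\|\le\begin{cases}Ch,&\nu=1,\\Ch^{1/2},&\nu\ge2.\end{cases}\tag{19}
$$

**Lemma 6.** For $u\in\mathcal K_N$, $\ \mathbb E\|\mathcal G(u)-g_N^*\|^2\le C(\|e\|^2+h)$.

*Proof.* On every level, $\|v^\ell-u_n^*\|\le C(\|e\|+\tau)$. For $\ell\le L$ this holds because averaging is the orthogonal projection onto $\mathcal U_n$. For $\ell>L$ it follows from (9), the bound $|u_{i+1}-u_i|\le|e_{i+1}|+|e_i|+Ch$, and $h\le2^{\nu-1}\tau$.

As $\Delta_\ell$ is piecewise linear on its grid, Lemmas 3 and 5 give
$$
h\sum_{i<N}\mathbb E|\Delta_\ell(t_i)|^2\le C\tau\sum_{j=0}^n\mathbb E|\Delta_\ell(s_j)|^2\le C(\|e\|^2+4^{-\ell}).
$$
For $\ell=0$ this follows from boundedness. By independence and (11),
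$$
\mathbb E\|\mathcal G(u)-\bar{\mathcal G}(u)\|^2\le C\sum_\ell\frac{\|e\|^2+4^{-\ell}}{N_\ell}\le C(\|e\|^2+h).
$$
Finally, (13), (19) and Lemma 1 give $\|\bar{\mathcal G}(u)-g_N^*\|\le C(\|e\|+h^{1/2})$. ∎

### 3.2 Convergence analysis

For $\nu\ge2$, estimate (19) is too weak near the optimum. We need three further properties of (14). The third is an expansion of Talay–Tubaro type [13].

**Lemma 7.** Under Assumption 2, the following hold uniformly in $n$, $j$, $v,d\in\mathcal U_n$ and $y,z\in\mathbb R^m$.

(i) For $k=1,2$ and all $\alpha\in\mathbb R$, $\ |\partial_\alpha^kG_n^{v+\alpha d}(s_j,z+\alpha y)|\le C(\|d\|+|y|)^k$.

(ii) At $\alpha=0$, $\ |\partial_\alpha G_n^{u_n^*+\alpha d}(s_j,z)|\le C\sup_t\big|\int_0^td_s\,ds\big|$.

(iii) There are functions $\beta_k$, independent of $n$, such that
$$
G_n^{u_n^*}(s_j,z)=G^*(s_j,z)+\sum_{k=1}^{\nu-1}\tau^k\beta_k(s_j,z)+O(\tau^\nu).
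$$

*Proof.* With $X'=x+\tau b(x,z)+\sigma(z)W_\tau$, Gaussian integration by parts gives
$$
\partial_zQ_zf(x)=\tau\,\mathbb E\big[b_u(x,z)^\top Df(X')+\tfrac12a_u(z):D^2f(X')\big].
$$
Differentiate once more, and use Itô's formula for $Q_zf-f$. For every $l$ and $k=1,2$, we obtain
$$
|\partial_z^kQ_zf|_l\le C\tau[f]_{l+2k},\qquad|Q_zf-f|_l\le C\tau[f]_{l+2}.\tag{20}
$$
The same bounds hold for $S_z$, with $[\cdot]_l$ on the left and $1+[f]$ in place of $[f]$ on the right. These seminorms suffice, since $H_zf$ involves only derivatives of $f$. By (15), all functions occurring in (14) have uniformly bounded derivatives of each positive order.

(i) Each parameter occurs in exactly one factor of (14), and each factor is an affine map. By (15) and (20), the derivatives of (14) have the following sizes:

- $\partial_{v_i}$, $\partial_{v_i}^2$ and $\partial_z\partial_{v_i}$ give $O(\tau)$;
- $\partial_{v_i}\partial_{v_l}$ with $i\ne l$ gives $O(\tau^2)$;
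- $\partial_z$ and $\partial_z^2$ give $O(1)$.

The chain rule and the Cauchy–Schwarz inequality give (i).

(ii) Let $\tau\kappa_i$ be the derivative of (14) in $v_i$ at $v=u_n^*$, so $|\kappa_i|\le C$. Write $Q_i=Q_{v_i}$ and $S_i=S_{v_i}$, and use primes for parameter derivatives.

If $i+1<j$, the expressions for $\tau\kappa_i$ and $\tau\kappa_{i+1}$ differ only in containing $Q_i'Q_{i+1}f$ or $Q_iQ_{i+1}'f$. By (20) and $|v_{i+1}-v_i|\le C\tau$, both equal $Q_i'f+O(\tau^2)$. If $i\ge j$, the corresponding terms are $S_i'S_{i+1}f$ and $Q_iS_{i+1}'f$. Both equal $S_i'f+O(\tau^2)$ in every $[\cdot]_l$.

Hence $|\kappa_{i+1}-\kappa_i|\le C\tau$ unless $i+1=j$. The sequence $\kappa_i$ has bounded total variation, and summation by parts in $\tau\sum_i\kappa_id_i$ gives (ii).

(iii) Apply Taylor's formula in $s$ to $\mathbb E\varphi(t+s,x+sb(x,u_t^*)+\sigma(u_t^*)W_s)$. This gives
$$
Q_{u_t^*}\varphi(t+\tau)-\varphi(t)=\sum_{k=1}^\nu\tau^k\mathcal A_k\varphi(t)+O(\tau^{\nu+1}).
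$$
Here $\mathcal A_1=\partial_t+\mathcal L_{u_t^*}$. By Lemma 2, each $\mathcal A_k$ is a differential operator whose coefficients are bounded together with all their derivatives. The remainder estimate holds in every $[\cdot]_l$ if all $[\partial_t^k\varphi]_l$ are bounded, and likewise for $|\cdot|_l$.

Let $\varphi_0=V^{u^*}$. For $1\le k<\nu$, solve
$$
\mathcal A_1\varphi_k=-\sum_{l<k}\mathcal A_{k+1-l}\varphi_l,\qquad\varphi_k(T)=0.
$$
The Feynman–Kac formula and the bounds on the flow give the required $x$-derivative bounds, and the equations give those in time. Then $\varphi=\sum_{k<\nu}\tau^k\varphi_k$ satisfies $S_{u_t^*}\varphi(t+\tau)-\varphi(t)=O(\tau^{\nu+1})$. By (15),
$$
S_j\cdots S_{n-1}\Phi=\varphi(s_j)+O(\tau^\nu)\quad\text{in every }[\cdot]_l.
$$
Applying $H_z$ gives $\sum_{k<\nu}\tau^kf_k+O(\tau^\nu)$ in the supremum norm, with $f_0=H_zV^{u^*}_{s_j}$. The $f_k$ depend on $(s_j,z)$ but not on $n$, and every $|f_k|_l$ is uniformly bounded. Repeat the construction on $[0,s_j]$ with $r=0$ and terminal value $f_k$. This expands $Q_0\cdots Q_{j-1}f_k$ in the supremum norm, and collecting powers of $\tau$ proves (iii). ∎

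**Lemma 8.** For every $\mu\in(0,\lambda)$ there is $C$ such that
$$
\langle\bar{\mathcal G}(u)-g_N^*,e\rangle\ge\mu\|e\|^2-Ch^{2\nu}\qquad\text{for all }u\in\mathcal K_N.
$$

*Proof.* All quantities are bounded, so we may assume that $h$ is small. It suffices to find $w\in\mathcal K$ with
$$
\epsilon:=\|w-u^*-e\|+\big\|\nabla J(w)-\nabla J(u^*)-(\bar{\mathcal G}(u)-g_N^*)\big\|\le C\big(h^{1/4}\|e\|+h^\nu\big).\tag{21}
$$
Indeed, (2) and the Lipschitz continuity of $\nabla J$ then give
$$
\langle\bar{\mathcal G}(u)-g_N^*,e\rangle\ge\lambda\|e\|^2-C\epsilon(\|e\|+\epsilon),
$$
and Young's inequality proves the claim.

If $\nu=1$, or if $\|e\|\ge h^{1/4}$, then (13) and (19) give (21) with $w=u$. Assume now that $\nu\ge2$ and $\|e\|<h^{1/4}$. Fix a level $\ell\ge L$ and put $n=2^\ell$.

*Step 1: removing the interpolation.* Let $d\in\mathcal U_n$ have the values $(\mathcal Ie-e)(s_j)$. Then
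$$
v^\ell=u_n^*+e+\chi d+d',
$$
where $d'$ consists of the grid values of $u_N^*+\chi(\mathcal Iu_N^*-u_N^*)-u^*$.

If $\chi=1$, then $\|d'\|\le Ch^\nu$ by Lemma 2. If $\chi=0$, then $\|d'\|\le Ch$ and
$$
1<\sum_i|u_{i+1}-u_i|^2\le Ch+8\|e\|^2/h,
$$
so $h^{1/2}\le4\|e\|$. In both cases, $\|d'\|\le C(h^\nu+h^{1/2}\|e\|)$.

By (9), $\|d\|\le C\|e\|$. For $i\le N-\nu$ the stencils are translates of one another, and $\mathcal I$ reproduces constants. Therefore
$$
\int_{t_i}^{t_{i+1}}d_s\,ds=h\sum_{k=1}^{\nu-1}\gamma_k(e_{i+k}-e_i),
$$
with bounded coefficients $\gamma_k$ independent of $i$. These integrals telescope when summed over $i$. The last $\nu-1$ cells and any partial cell contribute $O(h\max_i|e_i|)$. Thus
$$
\sup_t\Big|\int_0^td_s\,ds\Big|\le Ch\max_i|e_i|\le Ch^{1/2}\|e\|.
$$
Use Lemma 7(i) to remove $d'$, and then to expand $G_n^{u_n^*+e+\chi d}$ and $G_n^{u_n^*+e}$ to first order around $u_n^*$. The linear terms differ by $\chi$ times the derivative in Lemma 7(ii). Hence
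$$
\big|G_n^{v^\ell}(t_i,u_i)-G_n^{u_n^*+e}(t_i,u_i)\big|\le C\big(h^\nu+h^{1/2}\|e\|+\|e\|^2\big).\tag{22}
$$

*Step 2: comparing increments.* Let $n'\ge n$ be a power of two, and let $t\in[t_i,t_{i+1})$ lie on its grid. For $\alpha\in\mathbb R$ put
$$
\psi(\alpha)=G_n^{u_n^*+\alpha e}(t_i,u^*_{t_i}+\alpha e_i)-G_{n'}^{u_{n'}^*+\alpha e}(t,u_t^*+\alpha e_i).
$$
Lemmas 1 and 4 hold for all controls, admissible or not, so $\sup|\psi|\le Ch$. Lemma 7(i) gives $\sup|\psi''|\le C(\|e\|+|e_i|)^2$. Landau's inequality on the real line, $\sup|\psi'|^2\le4\sup|\psi|\,\sup|\psi''|$, now yields
$$
|\psi(1)-\psi(0)|\le Ch^{1/2}(\|e\|+|e_i|).
$$
Let $n'\to\infty$ with $t$ fixed, using Lemmas 1 and 4, and extend to all $t\in[t_i,t_{i+1})$ by continuity. With (3), (22) and $\|e\|<h^{1/4}$, we obtain
$$
G_n^{v^\ell}(t_i,u_i)-G_n^{u_n^*}(t_i,u^*_{t_i})
=\nabla J(u^*+e)(t)-\nabla J(u^*)(t)+O\big(h^\nu+h^{1/4}\|e\|+h^{1/2}|e_i|\big).
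$$

*Step 3: extrapolation.* Multiply the last identity for $\ell=L+l$ by $\pi_l$ and sum over $l$. By (10), (18) and Lemma 7(iii), the left side becomes $\bar{\mathcal G}(u)_i-(g_N^*)_i+O(h^\nu)$. Hence
$$
\big\|\bar{\mathcal G}(u)-g_N^*-\nabla J(u^*+e)+\nabla J(u^*)\big\|\le C\big(h^\nu+h^{1/4}\|e\|\big).\tag{23}
$$
Take $w=\mathcal P(u^*+e)$. On the $i$th cell, $u_t^*+e_i$ is within $Ch$ of $u_i\in\mathcal C$, and it belongs to $\mathcal C$ if $|e_i|<\rho$. Thus $|w_t-u_t^*-e_i|\le Ch|e_i|/\rho$, and $\|w-u^*-e\|\le Ch\|e\|$. Together with (23) and Lemma 1, this proves (21). ∎

We can now prove the main result.

**Theorem 1.** Let Assumption 1 hold and, if $\nu\ge2$, also Assumption 2. Let $\eta_k=\theta/(k+M)$ with $\lambda\theta>1$ and $M\ge1$. For every $N=2^L\ge\nu$, $K\ge1$ and $u^0\in\mathcal K_N$, Algorithm 1 performs $O(NK)$ work and satisfies
$$
\mathbb E\|\hat u^K-u^*\|^2\le C\Big(\frac1{K^2}+\frac1{NK}+\frac1{N^{2\nu}}\Big).
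$$
In particular, for $K\ge N$,
$$
\mathbb E\|\hat u^K-u^*\|^2\le C\Big(\frac1{NK}+\frac1{N^{2\nu}}\Big).
$$

*Proof.* The work bound follows from Remark 2. Put $e^k=u^k-u_N^*$. By (13) and the nonexpansiveness of $\mathcal P$,
$$
\|e^{k+1}\|^2\le\|e^k\|^2-2\eta_k\langle\mathcal G(u^k)-g_N^*,e^k\rangle+\eta_k^2\|\mathcal G(u^k)-g_N^*\|^2.
$$
Condition on $u^k$, and apply Lemma 6 and Lemma 8 with $\mu=1/\theta$. Writing $\kappa=k+M$, we get
$$
\mathbb E\|e^{k+1}\|^2\le\Big(1-\frac2\kappa+\frac C{\kappa^2}\Big)\mathbb E\|e^k\|^2+\frac{Ch^{2\nu}}\kappa+\frac{Ch}{\kappa^2}.
$$
Set $y_k=(k+M)^2\,\mathbb E\|e^k\|^2$. Since $(\kappa+1)^2(1-2/\kappa)\le\kappa^2$,
$$
y_{k+1}\le(1+C\kappa^{-2})y_k+C\kappa h^{2\nu}+Ch.
$$
The product $\prod_k(1+C(k+M)^{-2})$ is finite, and $y_0\le C$. Hence $y_K\le C(1+Kh+K^2h^{2\nu})$. Finally, by (9) and Lemma 2,
$$
\|\hat u^K-u^*\|\le\|\mathcal Ie^K\|+\|\mathcal Iu_N^*-u^*\|\le C\|e^K\|+Ch^\nu,
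$$
which completes the proof. ∎

**Remark 3.** Taking $K=N^{2\nu-1}$ gives convergence of order $\nu$ for the control. First order thus needs $N$ training steps, compared with $N^3$ in [4], and $N^3$ steps now give second order under Assumption 2. Accuracy $\varepsilon$ requires depth $O(\varepsilon^{-1/\nu})$ and work $O(\varepsilon^{-2})$. A step reads $O(N)$ training pairs, whereas a step of [4] reads one. Even so, the total number of pairs falls from $O(\varepsilon^{-3})$ to $O(\varepsilon^{-2})$. We claim no order above one when the constraint is active.

## 4 Examples

Both examples are analytical. The first shows that the assumptions allow nonlinear drifts and trainable diffusions. The second shows that the work bound is optimal.

**Example 1.** Let $b,\sigma,r_0,\Phi$ satisfy Assumption 1(a)–(c) and the smoothness part of Assumption 2, and let $J_0$ be the associated cost. The estimates of Lemma 1 do not use (2). So there is $C_0$ that bounds both $|\nabla J_0(u)(t)|$ and the Lipschitz constant of $\nabla J_0$.

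Let $\mathcal C$ be the closed unit ball. Add to $r_0$ the weight decay $\frac\kappa2|u|^2$ with $\kappa>C_0$, smoothly cut off outside a neighborhood of $\mathcal C$. Then $J$ is strongly convex on $\mathcal K$, and (2) holds with $\lambda=\kappa-C_0$. The minimizer satisfies $u^*=\mathcal P(-\nabla J_0(u^*)/\kappa)$, so $|u_t^*|\le C_0/\kappa<1$. Theorem 1 therefore applies for every $\nu$.

**Example 2.** Take $p=q=m=T=1$, $\mathcal C=[-1,1]$, $X_0=0$, $\sigma=1$ and $\Phi(x,\gamma)=-\gamma x$. Let $b=u$ and $r=u^2/2$ near $\mathcal C$, again smoothly cut off. Let $\Gamma\in\{-1,1\}$ have an unknown mean $\vartheta\in[-\frac14,\frac14]$. On $\mathcal K$,
$$
J(u)=\tfrac12\|u\|^2-\vartheta\int_0^1u_t\,dt,
$$
so $u^*\equiv\vartheta$. Both assumptions hold with constants independent of $\vartheta$.

Let $\hat u$ be the output of any randomized algorithm that reads at most $n$ independent training pairs. Consider the means $\pm\vartheta_0$, where $\vartheta_0=1/(4\sqrt n)$. The relative entropy of the two laws of the sample is
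$$
n\vartheta_0\log\frac{1+\vartheta_0}{1-\vartheta_0}\le3n\vartheta_0^2=\frac3{16}.
$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Since $\|\hat u-\vartheta_0\|^2+\|\hat u+\vartheta_0\|^2\ge2\vartheta_0^2$, the two mean-square errors add up to at least $\vartheta_0^2$. For one of the two laws, therefore,
$$
\mathbb E\|\hat u-u^*\|^2\ge\frac1{32n}.
$$
An algorithm with work $O(NK)$ reads $O(NK)$ pairs. Hence, among algorithms that access the data by sampling, neither the term $1/(NK)$ nor the total work $\varepsilon^{-2}$ can be improved in order.
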